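# CASTOR: A Centered Trust-Region Algorithm for Strong Second-Order Points, and the Cost of Polynomial Time in Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a function with Lipschitz Hessian over a polyhedron with $m$ inequalities, from a strictly feasible start. An approximate strong second-order point is an approximately stationary point at which the curvature is almost nonnegative along every feasible direction of non-ascent. Recognizing such a point is NP-hard. We show that one can nevertheless be found, with no nondegeneracy hypothesis, in time polynomial in the input length, the Lipschitz constant, the initial optimality gap $\Delta$ and the reciprocal tolerances. For fixed tolerances and Lipschitz constant, and initial slacks bounded away from zero, the algorithm uses $O((1+\Delta)m^{3/2})$ evaluations of the derivatives. With unlimited computation, $O(1+\Delta)$ evaluations suffice. Unless P = NP, no deterministic polynomial-time method can lower the exponent $3/2$, even for simple bounds. For quadratic programs we also determine, to within an arbitrarily small power of $m$, how far the set of test directions can be enlarged before the problem becomes NP-hard.

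## 1. Introduction

In [18], Xu and Burke proposed ASTRAL, a trust-region method for box constrained problems that solves a quadratic program by an interior point method at every iteration. Their design rests on a trade: more work is spent on each local model so that fewer evaluations of the objective are needed. Their local theory rests on a nondegeneracy hypothesis, under which only the curvature in the free variables matters.

In this paper we drop that hypothesis and ask two questions. Can a polynomial-time method control the curvature along all feasible directions that the gradient does not rule out? And how many evaluations can be saved by working harder on the model?

Let $\Omega\subset\mathbb R^n$ be closed and convex. For $x\in\Omega$ and $\zeta\ge0$ set $\mathcal D(x)=\{d\mid x+d\in\Omega,\ \|d\|\le1\}$ and

$$\chi(x)=\max_{d\in\mathcal D(x)}-\nabla f(x)^Td,\qquad 
\psi_\zeta(x)=\max\{-d^T\nabla^2f(x)d\mid d\in\mathcal D(x),\ \nabla f(x)^Td\le\zeta\}.$$

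Write $\psi=\psi_0$. Following [14, 15], call $x$ an *$(\epsilon_g,\epsilon_H)$-point* if $\chi(x)\le\epsilon_g$ and $\psi(x)\le\epsilon_H$. Close variants appear in [8, 9]. On a polyhedron, $\chi(x)=\psi(x)=0$ says that $x$ is stationary and that the Hessian is copositive on the critical cone. This is the strong second-order necessary condition.

Testing the exact condition is NP-hard [11], as is testing the approximate one [14]. Finding a local minimizer of a quadratic program is also NP-hard [1]. Earlier algorithms have responded in two ways.

The methods in [9, 14, 15] reach $(\epsilon_g,\epsilon_H)$-points, or their variants, by solving nonconvex quadratic subproblems globally or to within a constant factor. These subproblems are NP-hard on general polyhedra.

The methods in [2, 6, 8, 16, 17, 19] run in polynomial time, but their stated guarantees concern the Hessian restricted to the free variables or scaled by the slacks. Such conditions hold at the origin for every quadratic form on the nonnegative orthant, copositive or not. In [8] the strong condition is recovered under strict complementarity. Reference [7] proves PLS-completeness for the weak condition, and for the strong one in fixed dimension, when the tolerances are given in binary. We know of no earlier polynomial bound for finding $(\epsilon_g,\epsilon_H)$-points of general box constrained problems.

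Let $\rho$ be a Lipschitz constant for $\nabla^2 f$, let $\Delta$ bound the initial optimality gap, and let $m$ be the number of inequalities. Our results are as follows.

(a) On a polyhedron with a given strictly feasible point, an $(\epsilon_g,\epsilon_H)$-point can be found in polynomial time (Theorems 6 and 8). The number of evaluations is
$$O\Big(1+\Delta'\big(\rho^{1/2}\epsilon_g^{-3/2}+\rho^2\epsilon_H^{-3}+\rho^{1/2}(m/\epsilon_H)^{3/2}\big)\Big),$$
where $\Delta'$ is $\Delta$ plus a term logarithmic in the initial slacks. A bound of the same form holds on bounded convex sets with a self-concordant barrier.

(b) The term involving $m$ disappears if computation is free (Proposition 7). Unless P = NP, no deterministic polynomial-time method can lower its exponent, even for simple bounds and fixed tolerances (Theorem 11). Thus the trade described in [18] is provable, and it is worth a factor $m^{3/2-o(1)}$.

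(c) For quadratic programs and $\epsilon_g\le\epsilon_H\le1$, let
$$\zeta_*=\min\{\epsilon_H/m,\ \sqrt{\epsilon_g\epsilon_H/m}\}.$$
Finding a point with $\chi\le\epsilon_g$ and $\psi_\zeta\le\epsilon_H$ takes polynomial time if $\zeta\le\zeta_*/400$. It is NP-hard if $\zeta=m^\delta\zeta_*$, for any fixed $\delta\in(0,1)$ (Theorem 10).

The algorithm, which we call CASTOR, is an interior trust-region method of the type used in [2, 6, 19]. Its analysis uses a *lower* bound on the multipliers. At a well-centered point every nearby constraint has a multiplier comparable to the barrier parameter divided by its slack. The feasible directions of non-ascent then lie in a bounded multiple of the Dikin ellipsoid, and on an ellipsoid the curvature is controlled by an eigenvalue. The geometric fact is the classical one behind rounding a convex set at its analytic center [12]. The new points are that it yields the strong condition, and that the resulting dependence on $m$ is unavoidable.

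The algorithm is stated in Section 2. Section 3 establishes its convergence and counts evaluations. Section 4 treats the cost of the subproblems, and Section 5 proves the hardness results.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|h\|_D=(h^TDh)^{1/2}$ for positive semidefinite $D$. We assume $\epsilon_g,\epsilon_H\in(0,1]$ and, enlarging $\rho$ if necessary, $\epsilon_H\le\rho$.

## 2. CASTOR

Consider the problem
$$\mathcal P\qquad \underset{x\in\Omega}{\text{minimize}}\ f(x)$$
under the following assumptions.

**A1.** The function $f$ is twice continuously differentiable, and $\|\nabla^2f(x)-\nabla^2f(y)\|\le\rho\|x-y\|$ on $\Omega$ with $\rho>0$. A point $x^0\in\operatorname{int}\Omega$ is given with $f(x^0)-\inf_\Omega f\le\Delta$.

**A2.** There are a number $\nu\ge1$, a differentiable function $B:\operatorname{int}\Omega\to[0,\infty)$, and positive semidefinite matrices $G(y)$ with the following properties, where $\|h\|_y=\|h\|_{G(y)}$ and $y\in\operatorname{int}\Omega$.

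1. If $\|h\|_y\le\frac14$, then $y+h\in\operatorname{int}\Omega$ and $B(y+h)\le B(y)+\nabla B(y)^Th+\|h\|_y^2$.
2. If $y+h\in\Omega$ and $\|h\|\le2$, then $-\nabla B(y)^Th\ge\frac12\|h\|_y-2\nu$.

**Lemma 1.** *Assumption A2 holds in each of the following cases.*

*(a) $\Omega=\{x\mid a_i^Tx\le b_i,\ i=1,\dots,m\}$ with $m\ge1$ and $0<\|a_i\|\le1$. With slacks $s_i=b_i-a_i^Ty$, take*
$$B(y)=\sum_i\log(1+1/s_i),\qquad G(y)=\sum_i s_i^{-2}a_ia_i^T,\qquad \nu=m.$$

*(b) $\Omega$ is bounded and has a $\vartheta$-self-concordant barrier $B$, normalized so that $\min B=0$. Take $G=\nabla^2B$ and $\nu=\vartheta+1$.*

*Proof.* (a) Set $t_i=-a_i^Th/s_i$. The slacks at $y+h$ are $s_i(1+t_i)$, and $\|h\|_y=\|t\|$. The function $\log(1+1/s)$ has derivative $-1/(s(1+s))$ and second derivative at most $s^{-2}$. If $\|t\|\le\frac14$, the Taylor remainder of the $i$th term is at most $\frac12(\frac43)^2t_i^2\le t_i^2$. This gives the first property.

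For the second, note that
$$-\nabla B(y)^Th=\sum_i\frac{t_i}{1+s_i},\qquad -1\le t_i\le \frac{2}{s_i}.$$
We claim that each term is at least $\frac12|t_i|-2$.

- If $t_i<0$, the term is at least $-1$ and $|t_i|\le1$.
- If $t_i\ge0$ and $s_i\le1$, the term is at least $t_i/2$.
- If $t_i\ge0$ and $s_i>1$, the term is nonnegative and $t_i\le2$.

Now sum over $i$ and use $\|t\|_1\ge\|t\|$.

(b) We use the following standard facts [12, §§4.1–4.2], valid for $y,z\in\operatorname{int}\Omega$ and $z'\in\Omega$.

- If $\|h\|_y<1$, then $y+h\in\operatorname{int}\Omega$ and $B(y+h)\le B(y)+\nabla B(y)^Th-\|h\|_y-\log(1-\|h\|_y)$.
- $(\nabla B(z)-\nabla B(y))^T(z-y)\ge\|z-y\|_y^2/(1+\|z-y\|_y)$.
- $\nabla B(z)^T(z'-z)\le\vartheta$.

The first fact gives the first property. The other two, with $z=y+h/2$ and $z'=y+h$, give
$$-\nabla B(y)^Th\ge\frac{\|h\|_y^2}{2+\|h\|_y}-2\vartheta\ge\|h\|_y-2-2\vartheta .\qquad\square$$

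A box is a special case of (a), with $m$ the number of finite bounds.

**The CASTOR Algorithm**

**Step 0:** (Initialization) Choose a radius $r>0$. Set $k=0$ and
$$\theta=\tfrac1{40},\qquad \eta=\rho r^2,\qquad N=\lceil\nu r\rceil,\qquad R=r/N,\qquad \mu=\eta R .$$

**Step 1:** (Evaluate) Obtain a vector $g$ and a symmetric matrix $H$ with
$$\|g-\nabla f(x^k)\|\le\theta^2\eta,\qquad \|H-\nabla^2f(x^k)\|\le\theta\rho r .$$
Set $y=x^k$ and $j=0$.

**Step 2:** (Test for centrality) Set
$$D=G(y)+R^{-2}I,\qquad v=g+H(y-x^k)+\mu\nabla B(y).$$
If $H+3\mu D$ is positive definite, compute $\bar p=-(H+4\mu D)^{-1}v$. If in addition $\|\bar p\|_D\le\theta$, **STOP** and return $\bar x=y+\bar p$.

**Step 3:** (Take an interior trust-region step) Find $p$ such that
$$\|p\|_D\le\theta,\qquad v^Tp+\tfrac12p^THp+\mu\|p\|_D^2\le-\tfrac1{10}\mu\theta^2 .$$
Replace $y$ by $y+p$ and $j$ by $j+1$. If $j<N$, go to Step 2.

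**Step 4:** (Update the iterate) Set $x^{k+1}=y$, increase $k$ by one, and go to Step 1.

Each execution of Step 1 counts as one evaluation. The parameters satisfy
$$R\le1/\nu\le1,\qquad \nu\mu\le\eta,\qquad N\mu=\eta r,\qquad \rho r\le\mu R^{-2}.\tag{1}$$

## 3. Global Convergence

In this section A1 and A2 are assumed to hold.

**Lemma 2.** *If the algorithm does not stop in Step 2, then $O(n^3)$ arithmetic operations yield a nonzero direction such that any multiple $p$ of it with the appropriate sign and $\theta/2\le\|p\|_D\le3\theta/4$ satisfies*
$$v^Tp+\tfrac12p^THp+\mu\|p\|_D^2\le-\tfrac18\mu\theta^2 .$$

*Proof.* Suppose $H+3\mu D$ is not positive definite. Symmetric Gaussian elimination then gives $p\ne0$ with $p^THp\le-3\mu\|p\|_D^2$. Choose its sign so that $v^Tp\le0$. The left-hand side is at most $-\frac12\mu\|p\|_D^2$.

Otherwise $E=H+4\mu D$ is positive definite and $\|\bar p\|_D>\theta$. Take $p=\tau\bar p$, so that $0<\tau<1$. Since $v=-E\bar p$, the left-hand side equals
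$$-(\tau-\tfrac12\tau^2)\,\bar p^TE\bar p-\mu\|p\|_D^2\le-\mu\|p\|_D^2 .\qquad\square$$

Every step, including the final step $\bar p$, has $\|p\|_y\le\theta$ and $\|p\|\le\theta R$. Hence all points generated in iteration $k$ lie in $\operatorname{int}\Omega$ and within distance $N\theta R=\theta r$ of $x^k$. Define
$$q_k(y)=g^T(y-x^k)+\tfrac12(y-x^k)^TH(y-x^k).$$
At each such point $y$, Taylor's theorem and Step 1 give
$$|f(y)-f(x^k)-q_k(y)|\le2\theta^3\eta r,\quad \|\nabla f(y)-\nabla q_k(y)\|\le3\theta^2\eta,\quad \|\nabla^2f(y)-H\|\le2\theta\rho r .\tag{2}$$

**Lemma 3.** *If iteration $k$ reaches Step 4, then*
$$f(x^{k+1})+\mu B(x^{k+1})\le f(x^k)+\mu B(x^k)-\rho r^3/32000 .$$

*Proof.* By the first property in A2, a step $p$ changes $q_k+\mu B$ by at most $v^Tp+\frac12p^THp+\mu\|p\|_y^2$. This is at most $-\mu\theta^2/10$. By (1), the $N$ steps together lower $q_k+\mu B$ by at least $\theta^2\eta r/10$. By (2), $f+\mu B$ decreases by at least
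$$\big(\tfrac1{10}-2\theta\big)\theta^2\eta r=\rho r^3/32000 .\qquad\square$$

The next lemma is the key estimate. It shows that a feasible direction that is long in the local norm must be a direction of ascent.

**Lemma 4.** *Suppose the algorithm stops at $\bar x$, and let $D$ be the matrix of the final Step 2. Then*
$$\nabla f(\bar x)^Td+5\eta\ \ge\ \tfrac25\,\mu\|d\|_D\qquad\text{for all }d\in\mathcal D(\bar x).$$

*Proof.* The definition of $\bar p$ gives
$$\nabla q_k(\bar x)=v+H\bar p-\mu\nabla B(y)=-\mu\nabla B(y)-4\mu D\bar p .\tag{3}$$
The points $y+(\bar p+d)$ and $y-\bar p$ both lie in $\Omega$, within distance $2$ of $y$. Apply the second property in A2 to $h=\bar p+d$ and to $h=-\bar p$, and add the results:
$$-\nabla B(y)^Td\ge\tfrac12\|\bar p+d\|_y+\tfrac12\|\bar p\|_y-4\nu\ge\tfrac12\|d\|_y-4\nu .$$
Since $\|d\|\le1$, we have $\|d\|_y\ge\|d\|_D-1/R$. Also $|\bar p^TDd|\le\theta\|d\|_D$. Substituting into (3) and using (1) and (2),
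$$\nabla f(\bar x)^Td\ge\big(\tfrac12-4\theta\big)\mu\|d\|_D-\tfrac12\eta-4\eta-3\theta^2\eta\ge\tfrac25\mu\|d\|_D-5\eta .\qquad\square$$

We can now state the main convergence result.

**Theorem 5.** *Assume A1 and A2. For every $r>0$, CASTOR stops after at most*
$$1+32000\,\frac{\Delta+\mu B(x^0)}{\rho r^3}$$
*evaluations. The returned point satisfies*
$$\chi(\bar x)\le5\eta\qquad\text{and}\qquad\psi_\zeta(\bar x)\le\frac{20}{\mu}(\zeta+5\eta)^2\quad\text{for all }\zeta\ge0 .$$

*Proof.* The number of evaluations is bounded by Lemma 3, since $B\ge0$. The bound on $\chi$ follows from Lemma 4.

Let $d\in\mathcal D(\bar x)$ satisfy $\nabla f(\bar x)^Td\le\zeta$. At termination $H+3\mu D$ is positive definite. Hence, by (2) and (1),
$$-d^T\nabla^2f(\bar x)d\le3\mu\|d\|_D^2+2\theta\rho r\|d\|^2\le(3+2\theta)\mu\|d\|_D^2 .$$
By Lemma 4, $\|d\|_D\le5(\zeta+5\eta)/(2\mu)$. Finally, $(3+2\theta)\cdot25/4\le20$. $\square$

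**Theorem 6.** *Assume A1 and A2. Let*
$$r_*=\min\left\{\sqrt{\frac{\epsilon_g}{5\rho}},\ \frac{\epsilon_H}{1000\rho},\ \sqrt{\frac{\epsilon_H}{1000\nu\rho}}\right\},\qquad \Delta'=\Delta+\frac{\epsilon_gB(x^0)}{\nu}.$$
*If $r_*/2\le r\le r_*$, then CASTOR returns an $(\epsilon_g,\epsilon_H)$-point after*
$$O\Big(1+\Delta'\big(\rho^{1/2}\epsilon_g^{-3/2}+\rho^2\epsilon_H^{-3}+\rho^{1/2}(\nu/\epsilon_H)^{3/2}\big)\Big)$$
*evaluations, with at most $\lceil\nu r\rceil$ executions of Step 2 per evaluation. In case (a) of Lemma 1, $\nu=m$ and $\Delta'\le\Delta+\epsilon_g\log(1+1/s_{\min})$, where $s_{\min}$ is the least slack at $x^0$.*

*Proof.* We have $5\eta\le\epsilon_g$ and
$$\psi(\bar x)\le500\eta^2/\mu=500\rho rN\le500\rho r+500\nu\rho r^2\le\epsilon_H .$$
By (1), $\mu B(x^0)\le\epsilon_gB(x^0)/\nu$. Now apply Theorem 5. $\square$

For comparison we record what unlimited computation achieves. The argument is the usual one for cubic regularization [4, 13], and a similar bound for a trust-region method appears in [15].

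**Proposition 7.** *Assume A1. A method that minimizes cubic models globally over $\Omega$, and computes $\chi$ and $\psi$ exactly, finds an $(\epsilon_g,\epsilon_H)$-point with*
$$O\big(1+\Delta(\rho^{1/2}\epsilon_g^{-3/2}+\rho^2\epsilon_H^{-3})\big)$$
*evaluations.*

*Proof.* Let $x^{k+1}=x^k+s^k$, where $s^k$ minimizes
$$c_k(s)=\nabla f(x^k)^Ts+\tfrac12s^T\nabla^2f(x^k)s+\tfrac\rho3\|s\|^3\quad\text{subject to } x^k+s\in\Omega .$$
Then $f(x^k)-f(x^{k+1})\ge-c_k(s^k)+\frac\rho6\|s^k\|^3$, and both terms are nonnegative.

The first-order condition for $s^k$ gives $\chi(x^{k+1})\le\frac32\rho\|s^k\|^2$. So if $\chi(x^{k+1})>\epsilon_g$, step $k$ lowers $f$ by at least $\frac\rho6(2\epsilon_g/3\rho)^{3/2}$.

If $\psi(x^k)>\epsilon_H$, let $d$ attain $\psi(x^k)$. Then $c_k(s^k)\le c_k(\epsilon_Hd/\rho)\le-\epsilon_H^3/(6\rho^2)$.

Thus every iterate after the first that is not an $(\epsilon_g,\epsilon_H)$-point forces one of these decreases in an adjacent step. $\square$

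## 4. The Cost of the Subproblems

We now fix the model of computation. A *method* is a deterministic Turing machine. Its input consists of rational data for a polyhedron as in Lemma 1(a), and rational $x^0,\rho,\Delta,\epsilon_g,\epsilon_H$. In one *evaluation* it names a rational point and a number of binary digits, written in unary. It receives any of $f$, $\nabla f$ and $\nabla^2f$ at that point to that precision.

The method runs in *polynomial time* if its running time is bounded by a polynomial in the input length and in
$$\rho,\quad\Delta,\quad1/\epsilon_g,\quad1/\epsilon_H,\quad\log\big(2+\|\nabla f(x^0)\|+\|\nabla^2f(x^0)\|\big).$$

**Theorem 8.** *Assume A1, and let $\Omega$ be a polyhedron as in Lemma 1(a). With $r$ as in Theorem 6, CASTOR can be implemented as a polynomial-time method.*

*Proof.* Take $r$ to be a power of two. By Theorem 6 the total number of steps is polynomial. Each step moves $y$ by at most $1$ and multiplies each slack by at least $1-\theta$. Therefore $\log(2+\|y-x^0\|)$ and $\log\|D\|$ are polynomially bounded throughout. By A1, so is $\log(2+\|g\|+\|H\|+\|v\|)$.

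The vector of Lemma 2 satisfies the two inequalities of Step 3 with margins $\theta/4$ and $\mu\theta^2/40$. It may therefore be rounded to a vector in $2^{-b}\mathbb Z^n$. The polynomial bound on $b$ depends only on the magnitudes just listed and on $\mu$, and not on the length of the description of $y$.

Hence every $y$ lies in $x^0+2^{-b}\mathbb Z^n$ for one polynomially bounded $b$. Step 1 requires polynomially many digits, and $\nabla B$ and $G$ are rational functions. So Steps 2 and 3 amount to Gaussian elimination and approximate scaling on rational data of polynomial length. $\square$

The method never decides whether an arbitrary point is an $(\epsilon_g,\epsilon_H)$-point. It moves to a point at which the answer has a short certificate, so there is no conflict with [11, 14].

## 5. The Limits of Polynomial Time

Both hardness results use many copies of one quadratic form. Let $\Gamma$ be a graph on $k$ vertices with adjacency matrix $A$ and stability number $\alpha$, and let $2\le\kappa\le k$ be an integer. Deciding whether $\alpha\ge\kappa$ is NP-complete. The theorem of Motzkin and Straus [10] states that the minimum of $u^T(A+I)u$ over the unit simplex is $1/\alpha$. As in [1], we shift this form. With $e$ the vector of all ones, set
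$$M=16\kappa(\kappa-1)(A+I)-(16\kappa-1)ee^T .$$
The entries of $M$ are at most $K=16k^2$ in absolute value.

Call $u\ge0$ a *witness* if $u^TMu<\|u\|_1^2$. If $\alpha\le\kappa-1$, there is no witness. If $\alpha\ge\kappa$, some $\bar u$ in the unit simplex has $\bar u^TM\bar u\le-15$.

For an integer $L\ge4$ and a twice continuously differentiable function $h$, consider
$$f(u,z)=\tfrac12\sum_{b=1}^L(u^b)^TMu^b+h(z),\qquad u^1,\dots,u^L\in[0,1]^k,\quad z\text{ free}.\tag{4}$$
This problem has $m=2kL$ bounds. The variable $z$ may be absent.

**Lemma 9.** *Let $\alpha\ge\kappa$ and $\epsilon_g\le\epsilon_H\le1$. Suppose that $(u,z)$ is feasible, $\chi(u,z)\le\epsilon_g$, $\|\nabla^2h(z)\|\le\epsilon_H$, and no block $u^b$ is a witness. If*
$$\zeta+\tfrac12\|\nabla h(z)\|\ge K^2\min\big\{\epsilon_H/L,\ \sqrt{\epsilon_g\epsilon_H/L}\big\},$$
*then $\psi_\zeta(u,z)>\epsilon_H$.*

*Proof.* Write $q_b=(u^b)^TMu^b$, so that $q_b\ge\|u^b\|_1^2$ and $\sum_bq_b\ge\|u\|^2$. The direction $(-u/\max\{1,\|u\|\},\,0)$ belongs to $\mathcal D(u,z)$. Hence
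$$\sum_bq_b\le\epsilon_g\max\{1,\|u\|\}.$$
This forces $\|u\|\le1$ and $\sum_bq_b\le\epsilon_g$.

Let $b_*$ minimize $\|u^b\|_1$, and call the minimum $t$. Then $t\le\sqrt{\epsilon_g/L}\le\frac12$. Define a direction $d$ as follows.

- In block $b_*$ it is $\frac12\sqrt{\epsilon_H}\,\bar u$.
- In every other block it is $-\frac12u^b$.
- In $z$ it is $-\nabla h(z)/(2\|\nabla h(z)\|)$, or zero if $\nabla h(z)=0$.

The direction is feasible and $\|d\|^2\le\frac34$. Its slope satisfies
$$\nabla f^Td\le\tfrac12K\sqrt{\epsilon_H}\,t-\tfrac12(L-1)t^2-\tfrac12\|\nabla h(z)\| .$$
Maximizing over $t$ shows that the first two terms sum to at most $K^2\epsilon_H/(8(L-1))$. The bound on $t$ shows that they also sum to at most $\frac12K\sqrt{\epsilon_g\epsilon_H/L}$. Hence $\nabla f^Td\le\zeta$. On the other hand,
$$d^T\nabla^2f\,d\le-\tfrac{15}4\epsilon_H+\tfrac14\epsilon_g+\tfrac14\epsilon_H<-\epsilon_H .\qquad\square$$

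**Theorem 10.** *Let $f$ be quadratic with rational coefficients, let $\epsilon_g\le\epsilon_H\le1$, and set $\zeta_*=\min\{\epsilon_H/m,\sqrt{\epsilon_g\epsilon_H/m}\}$. Consider the task of finding $x\in\Omega$ with $\chi(x)\le\epsilon_g$ and $\psi_\zeta(x)\le\epsilon_H$.*

*(a) Let $\Omega$ be a polyhedron as in Lemma 1(a), with $x^0$ and $\Delta$ as in A1. If $\zeta\le\zeta_*/400$, the task can be done in time polynomial in the input length, $\Delta$ and $1/\epsilon_g$.*

*(b) Fix $\delta\in(0,1)$, and let the tolerances be any functions of $m$ satisfying the stated inequalities. If $\zeta=m^\delta\zeta_*$, the task is NP-hard, even for quadratic forms on the unit box with polynomially bounded integer Hessians.*

*Proof.* (a) Let $\eta=\min\{\epsilon_g/5,\ \epsilon_H/(2000m)\}$. Since the Hessian is constant, Theorem 5 applies with $\rho=\eta$ and $r=1$. Then $N=m$ and $\mu=\eta/m$, so $\chi(\bar x)\le\epsilon_g$ and
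$$\psi_\zeta(\bar x)\le40m\zeta^2/\eta+1000m\eta .$$
The second term is at most $\epsilon_H/2$. So is the first, because $\eta\epsilon_H/(80m)\ge(\zeta_*/400)^2$. The number of steps is polynomial by Theorem 5, and the proof of Theorem 8 applies unchanged.

(b) Use (4) without $z$, and take $L=k^\beta$ for a fixed integer $\beta\ge14/\delta$. Then
$$K^2\min\big\{\epsilon_H/L,\sqrt{\epsilon_g\epsilon_H/L}\big\}\le512k^5\zeta_*\le m^\delta\zeta_* .$$
By Lemma 9, a solution of the task contains a witness if and only if $\alpha\ge\kappa$. $\square$

The task in (b) has a solution when $m$ is large. Indeed, a global minimizer of a quadratic has $\chi=0$ and $\psi_\zeta\le2\zeta\le2m^{\delta-1}\epsilon_H$.

Lemma 9 also shows that a method which cannot find witnesses must reduce the gradient in the *free* variables to about $1/m$, however loose the tolerances are. This is what costs evaluations.

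**Theorem 11.** *Fix $\delta>0$, rational tolerances $\epsilon_g\le\epsilon_H\le1$, and $\rho=1$. Consider problems that satisfy A1, whose constraints are $m$ simple bounds, and whose initial slacks are at least $\frac12$. Suppose a deterministic polynomial-time method finds an $(\epsilon_g,\epsilon_H)$-point of every such problem with $O((1+\Delta)m^{3/2-\delta})$ evaluations. Then* P = NP.

On this class CASTOR uses $O((1+\Delta)m^{3/2})$ evaluations, while the method of Proposition 7 uses $O(1+\Delta)$.

*Proof.* For $h$ we use the chain function of Carmon, Duchi, Hinder and Sidford [3], rebuilt from polynomial pieces so that it can be simulated in rational arithmetic.

*The chain.* Let $S(t)=6t^5-15t^4+10t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Set $\Psi(t)=S(2t-1)$ and $\Phi(t)=S((t+2)/4)$. Both functions are nondecreasing, take values in $[0,1]$, and have Lipschitz second derivatives. Moreover, $\Psi=0$ on $(-\infty,\frac12]$, $\Psi=1$ on $[1,\infty)$, and $\Phi'\ge\frac14$ on $[-1,1]$. With $w_0=1$, define
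$$F(w)=\sum_{j=1}^T\big[\Psi(-w_{j-1})\Phi(-w_j)-\Psi(w_{j-1})\Phi(w_j)\big],\qquad w\in\mathbb R^T .$$
Clearly $|F|\le T$. The odd terms involve disjoint pairs of variables, and so do the even terms. Hence there is an absolute integer $\ell\ge1$ that bounds both $\|\nabla^2F\|$ and the Lipschitz constant of $\nabla^2F$.

Every term of $\partial_jF$ is nonpositive. If $w_T=0$ and $j$ is the first index with $|w_j|<1$, then one of $\Psi(\pm w_{j-1})$ equals $1$. Therefore
$$\partial_jF(w)\le-\tfrac14 .\tag{5}$$

*The instance.* Given $\Gamma$ and $\kappa$, take $L=k^\beta$ for a fixed integer $\beta\ge\max\{5,15/\delta\}$. Let $\lambda$ be a power of two with
$$4K\sqrt{\ell/L}\le\lambda\le8K\sqrt{\ell/L},$$
and set
$$\Delta=2LKk^2,\qquad T=\lfloor\Delta/(4\lambda^3)\rfloor .$$
Then $T$ is polynomial in $k$, and for an absolute constant $c>0$ and large $k$,
$$T\ge c\,\Delta m^{3/2}k^{-15/2}\ge c\,\Delta m^{3/2-\delta/2}.$$
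We may assume $k$ is so large that $\lambda\le\epsilon_H$ and that $T-2$ exceeds the evaluation budget of the method.

Let $z=(z^1,\dots,z^T)$ with each $z^j\in\mathbb R^T$. For vectors $c^j\in\mathbb R^T$ with $\frac12\le\|c^j\|\le1$, define
$$h(z)=\frac{\lambda^3}{\ell}F(w),\qquad w_j=\frac{(c^j)^Tz^j}{\lambda}.$$
For any such vectors, $\|\nabla^2h\|\le\lambda$, the Hessian of $h$ is $1$-Lipschitz, and $h$ varies by at most $2T\lambda^3\le\Delta/2$. The quadratic part of (4) varies by at most $LKk^2=\Delta/2$. So (4), started at $u=\frac12e$ and $z=0$, belongs to the class in the theorem.

*The simulation.* Run the method, choosing the vectors $c^j$ as it proceeds. Just before answering the $i$th evaluation, choose a rational $c^i$ orthogonal to the $i$th blocks of the first $i$ query points. When the method stops, choose each remaining $c^j$ orthogonal to the $j$th blocks of all query points and of the output. There are never more than $T-1$ such conditions on a vector in $\mathbb R^T$.

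With these choices, $w_j=0$ at the $i$th query point for all $j\ge i$. The terms of $F$ with index greater than $i$ therefore vanish near that point. So the $i$th answer depends only on $c^1,\dots,c^i$, and all answers agree with a single function of the form (4). In particular the method stays within its budget and its time bound.

The query points have polynomial length. Each $c^j$ is computed from them by Gaussian elimination and scaling, and $F$ is piecewise polynomial with rational coefficients. Hence the simulation takes time polynomial in $k$.

*The conclusion.* The output $(u,z)$ has $w_T=0$. By (5),
$$\tfrac12\|\nabla h(z)\|\ge\frac{\lambda^2}{16\ell}\ge\frac{K^2}{L}\ge\frac{K^2\epsilon_H}{L}.$$
The output is an $(\epsilon_g,\epsilon_H)$-point. If $\alpha\ge\kappa$, Lemma 9 with $\zeta=0$ shows that one of its blocks is a witness. If $\alpha<\kappa$, no witness exists. Checking the $L$ blocks thus decides whether $\alpha\ge\kappa$ in polynomial time. $\square$

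## 6. Concluding Remarks

The guarantee of Theorem 6 concerns the returned point and does not pass to the limit as the tolerances tend to zero. The measure $\psi$ is not lower semicontinuous, and limits of barrier minimizers can violate the exact strong condition [5]. Thus $\bar x$ may lie close to a degenerate saddle point. Theorem 10 measures how much protection against this a polynomial-time method can offer.

Theorem 11 is proved for deterministic methods and fixed tolerances. Its instances have polynomially many free variables and a polynomially large $\Delta$. We have not treated randomized methods, or problems in which every variable is bounded. The constants in CASTOR were chosen to keep the proofs short, and no numerical experiments are reported.
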